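# Universal Erasure Decoding of Random Codes With a Channel-Dependent Threshold: An Obstruction Beyond Binary Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav and Feder asked how the threshold of an erasure decoder should depend on an unknown channel, when one decoder is to attain a fraction $\xi$ of Forney's exponent throughout a family. With a constant threshold, $\xi=1$ is known to be impossible in general. This leaves open whether one decoder can lie on Forney's tradeoff curve for every channel, at a point that varies with the channel. We study this question for ensemble-average exponents, at positive rates, over discrete memoryless channels with positive transition probabilities.

Suppose that one of the two alphabets has at least three letters. For the fixed composition ensemble, the channels on which a given decoder attains Forney's exponents, with a positive threshold and a positive total error exponent, form a nowhere dense set. For both this ensemble and the i.i.d. ensemble, consider any open connected family of channels whose mutual information exceeds the rate. Then $\xi=0$ for every threshold function under which Forney's exponent is positive for one channel and zero for another.

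Both conclusions fail for fixed composition codes with binary input and output: on the channels with positive log-odds ratio, thresholds proportional to that ratio give $\xi=1$. The impossibility proofs show that a certain differential form on the space of channels has no integral hypersurface.

## 1 Introduction

A receiver that may request a retransmission, or further symbols of a rateless code, has to judge when its evidence is good enough. For a known channel, Forney [1] found the optimal rule. A threshold $T\ge0$ selects a point on the tradeoff curve between the exponent $E_1$ of failing to decode correctly and the exponent $E_2=E_1+T$ of decoding wrongly. For an unknown channel and $T=0$, the maximum mutual information (MMI) decoder loses nothing in the random coding exponent [2]. It is natural to ask how much of this survives when erasures are actually used.

Csiszár and Körner [2] gave a universal erasure decoder. Merhav and Feder [3] introduced a competitive minimax decoder, which guarantees the exponents $\xi E_1$ and $\xi E_1+T$ for every channel of a family. Huleihel, Weinberger and Merhav [4] derived the best $\xi$ for fixed composition codes and a constant threshold, and gave examples with $\xi<1$. Theirs is the closest earlier result. On the positive side, Moulin [5] gave conditions under which the decoder of [2] attains Forney's exponents on restricted families of symmetric channels. The recent universal erasure decoder of Elkayam and Feder [6] attains a weakened form of Forney's exponents.

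The threshold, however, is a Lagrange multiplier, and there is no reason to give it the same value for all channels. A decoder that is somewhere on Forney's curve for every channel cannot be improved by revealing the channel, and the result of [4] does not exclude such a decoder. Merhav and Feder themselves allowed the threshold to be a function of the channel, and asked which function should be chosen [3, Section 5].

We treat all threshold functions at once, with no regularity assumption. The results concern ensemble averages, positive rates and channels with positive transition probabilities.

- For fixed composition codes, a decoder that is in the interior of Forney's curve on a nonempty open set of channels can exist only if both alphabets are binary (Theorem 3). In the binary case it does exist, at every rate below the mutual information of some channel, and we determine the threshold functions that work (Theorem 4).
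- For larger alphabets, and for either i.i.d. or fixed composition codes, even $\xi>0$ is severely restricted. On an open connected family with mutual information above the rate, it forces Forney's exponent to be positive everywhere or nowhere. On the family of all positive channels, it forces the undetected error exponent down to the sphere-packing exponent wherever Forney's exponent is positive (Theorem 2).

The reason is geometric. The boundary between what a decoder accepts and what it rejects must be tangent to a field of hyperplanes dictated by Forney's rule. Beyond the binary case, no hypersurface is tangent to this field. Passing from non-integrability to accessibility is Carathéodory's idea in thermodynamics [7], and it also underlies Ville's cycles in consumer theory [8]. Our work is to identify the field and to prove that it has no integral hypersurface, for all non-binary alphabets and all positive rates.

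Section 2 fixes the notation and gives a random coding lemma. Section 3 formulates the problem. Section 4 introduces the geometric structure, and Section 5 derives the impossibility results. Section 6 treats binary channels, and Section 7 concludes. The main geometric theorem is proved in the appendix.

## 2 Notation and Preliminaries

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, with at least two letters each. We call the case $|\mathcal X|=|\mathcal Y|=2$ *binary* and every other case *non-binary*. Let $\mathcal W$ be the set of discrete memoryless channels with all transition probabilities positive. It is an open subset of an affine space of dimension $|\mathcal X|(|\mathcal Y|-1)$.

We fix a rate $R>0$ and a positive distribution $P$ on $\mathcal X$. For a channel $W$, let $PW$ be the joint distribution, $q_W$ the output distribution and $I(W)$ the mutual information. Put $r_W(x,y)=W(y|x)/q_W(y)$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

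For a joint distribution $Q$, let $J(Q)=D(Q\|P\times Q_Y)$. This function is convex, and
$$D(Q\|PW)=J(Q)-H(Q_Y)-\langle Q,\ln W\rangle. \tag{1}$$

A codebook consists of $M=\lceil e^{nR}\rceil$ independent random words. We consider two ensembles.

- In the *i.i.d. ensemble*, each word has law $P^n$. Every joint distribution is called *admissible*, and a function is called *additive* if it has the form $b(y)$.
- In the *fixed composition ensemble*, each word is uniform on a type class whose type tends to $P$. Here $Q$ is *admissible* if $Q_X=P$, and the *additive* functions are those of the form $a(x)+b(y)$.

A decoder knows the codebook and, for each $n$, maps the channel output to a message or to an erasure. Messages are equiprobable. Let $\mathcal E_1$ be the event that the output of the decoder is not the transmitted message, and $\mathcal E_2$ the event that it is a wrong message. With a bar denoting the ensemble average, define
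$$\hat E_i(W)=\liminf_{n\to\infty}-\frac1n\ln\overline{\Pr}_W\{\mathcal E_i\},\qquad i=1,2.$$
These exponents are continuous on $\mathcal W$ (possibly identically infinite), since $\hat E_i(W)\le\hat E_i(W')+\max|\ln(W/W')|$.

Let $\mathcal Z$ be the compact convex set of pairs $z=(Q,\tilde Q)$ of admissible distributions with $Q_Y=\tilde Q_Y$. Think of $Q$ as the joint type of a candidate codeword with the output, and of $\tilde Q$ as that of a rival. Put
$$A_W(z)=D(Q\|PW)+[J(\tilde Q)-R]^+,\qquad B_W(z)=D(\tilde Q\|PW)+J(Q)-R. \tag{2}$$
These are the exponential costs of rejecting and of accepting the candidate. By (1),
$$B_W(z)-A_W(z)=\langle Q-\tilde Q,\ln W\rangle-[R-J(\tilde Q)]^+. \tag{3}$$

The following lemma is a routine variant of the type enumeration analyses in [4], [9], [10]. We use it only as a tool.

**Lemma 1.** *In either ensemble:*

*(a) For every decoder, all $W,W'\in\mathcal W$ and all $z\in\mathcal Z$, we have $\hat E_1(W)\le A_W(z)$ or $\hat E_2(W')\le B_{W'}(z)$.*

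*(b) Let $e_1\le e_2$ be real functions on $\Theta\subseteq\mathcal W$. Suppose that for all $W,W'\in\Theta$ and $z\in\mathcal Z$, we have $e_1(W)\le A_W(z)$ or $e_2(W')\le B_{W'}(z)$. Then some decoder has $\hat E_1\ge e_1$ and $\hat E_2\ge e_2$ on $\Theta$.*

*Proof.* A random word has a feasible joint type $Q$ with a given $\mathbf y$ of type $Q_Y$ with probability $e^{-nJ(Q)+o(n)}$ [2].

(a) Approximate $z$ by joint types with a common output type, keeping the same notation. For $\mathbf y$ of that output type, let $N_m(\mathbf y)$ count the words other than $\mathbf x_m$ that have joint type $\tilde Q$ with $\mathbf y$. It is binomial with mean $\mu=e^{n(R-J(\tilde Q))+o(n)}$. With $k=\max\{1,\mu/2\}$, the Paley–Zygmund inequality gives $\Pr\{N_m(\mathbf y)\ge k\}\ge\frac18\min\{1,\mu\}$.

Let $\mathcal S$ be the set of pairs $(m,\mathbf y)$ for which $(\mathbf x_m,\mathbf y)$ has type $Q$ and $N_m(\mathbf y)\ge k$. By independence,
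$$\mathbf E|\mathcal S|/M\ge\exp\{n(H(Q_Y)-J(Q)-[J(\tilde Q)-R]^+)-o(n)\}.$$
Consider a pair in $\mathcal S$. If $\mathbf y$ is not decoded as $m$, the pair contributes $e^{n\langle Q,\ln W\rangle}/M$ to $\Pr_W\{\mathcal E_1\}$. Otherwise it contributes at least $ke^{n\langle\tilde Q,\ln W'\rangle}/M$ to $\Pr_{W'}\{\mathcal E_2\}$. Using (1), we obtain
$$e^{nA_W(z)}\,\overline{\Pr}_W\{\mathcal E_1\}+e^{nB_{W'}(z)}\,\overline{\Pr}_{W'}\{\mathcal E_2\}\ge e^{-o(n)},$$
which proves (a).

(b) For $m'\ne m$, let $z$ be a point of $\mathcal Z$ nearest to the pair of joint types of $(\mathbf x_m,\mathbf y)$ and $(\mathbf x_{m'},\mathbf y)$. The distance is uniformly $o(1)$. Say that $m'$ *vetoes* $m$ if $A_W(z)\ge e_1(W)$ for all $W\in\Theta$. If it does not, the hypothesis gives $B_W(z)\ge e_2(W)$ for all $W\in\Theta$. Decode as $m$ if $m$ is the only message without a veto, and erase if there is no such message.

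Apply the union bound over types and codewords, truncating the bound over rivals at one. Under $W$, the transmitted message is vetoed with probability at most $e^{-ne_1(W)+o(n)}$. It fails to veto some wrong message with probability at most $e^{-ne_2(W)+o(n)}$. The event $\mathcal E_2$ implies the second of these events, and $\mathcal E_1$ implies one of the two. ∎

## 3 Channel-Dependent Thresholds – Problem Description

Apply Lemma 1 to a single channel and a threshold $T\ge0$. The largest $e$ for which the exponent pair $(e,e+T)$ is attainable is
$$E_1(R,T,W)=\min_{z\in\mathcal Z}\max\{A_W(z),\,B_W(z)-T\}. \tag{4}$$
Forney's rule attains this pair, because it minimizes $\Pr\{\mathcal E_2\}+e^{-nT}\Pr\{\mathcal E_1\}$ for each codebook [1], [3]. As in [4], our benchmark is thus the exact exponent of the ensemble in use.

Since $A_W\ge0$, we have $E_1(R,T,W)>0$ if and only if $T<\tau_W$, where
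$$\tau_W=\min\{B_W(z):A_W(z)=0\}.$$
If $I(W)\le R$, the pair $(PW,PW)$ shows that $\tau_W\le0$. Forney's exponent can therefore be positive only on the open set
$$\mathcal M_R=\{W\in\mathcal W:I(W)>R\}.$$

A *threshold function* on a family $\Theta\subseteq\mathcal W$ is an arbitrary map $W\mapsto T_W\in[0,\infty)$. Following [3], a decoder *attains the fraction* $\xi\in[0,1]$ if
$$\hat E_1(W)\ge\xi E_1(R,T_W,W),\qquad \hat E_2(W)\ge\xi E_1(R,T_W,W)+T_W\qquad\text{for all }W\in\Theta. \tag{5}$$
Always erasing attains $\xi=0$. By Lemma 1 the attainable fractions form a closed interval, whose right endpoint we denote by $\xi^*(\Theta,T)$. The competitive minimax criterion of [3] requires these exponential bounds uniformly in $W$, so our impossibility results apply to it as well.

We call a decoder *Forney-optimal at $W$* if, for some $T$ with $0<T<\tau_W$,
$$\hat E_1(W)\ge E_1(R,T,W)\quad\text{and}\quad\hat E_2(W)\ge E_1(R,T,W)+T.$$
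The two ends of the curve are excluded for good reason. The end $T=0$ is ordinary decoding, and for $T\ge\tau_W$ it suffices to erase always.

## 4 Derivation of an Accessibility Property

We first recall matrix scaling. Let $q$ be a positive distribution on $\mathcal Y$, and let $K\ge0$ be a matrix with at most one zero entry. Suppose that some admissible distribution with output marginal $q$ has the same support as $K$. Then exactly one admissible distribution with output marginal $q$ has the form
$$P(x)q(y)K(x,y)e^{a(x)+b(y)} \tag{6}$$
with $a+b$ additive.

In the i.i.d. ensemble, $a=0$ and $b$ normalizes the columns. In the fixed composition ensemble this is the matrix scaling theorem [11], and we remove the free constant by requiring $\sum_yb(y)=0$. In that case the linearized marginal equations are the Laplace system of the connected bipartite graph $\operatorname{supp}K$. By the implicit function theorem, $a$ and $b$ are real-analytic in $(q,K)$ in both ensembles, including at a matrix with a zero entry.

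For a channel $V$ with at most one zero entry, let $V^{[\kappa]}$ be the distribution (6) with $q=q_V$ and $K=r_V^\kappa$, a zero entry remaining zero. Then $V^{[1]}=PV$, and $V^{[0]}=P\times q_V$ if $V$ is positive.

The function $f=\partial_\kappa\ln V^{[\kappa]}$ differs from $\ln r_V$ by an additive function. Because the prescribed marginals do not depend on $\kappa$, it is orthogonal in $L^2(V^{[\kappa]})$ to all additive functions. Hence, with $\sigma^2=\langle V^{[\kappa]},f^2\rangle$,
$$\partial_\kappa\langle V^{[\kappa]},\ln r_V\rangle=\sigma^2,\qquad\partial_\kappa J(V^{[\kappa]})=\kappa\sigma^2. \tag{7}$$
If $\ln r_V$ is additive on the support of $V$, then $\sigma^2=0$ for all $\kappa$. Otherwise $\sigma^2>0$ for all $\kappa$. For a positive $V$, the first case means that $I(V)=0$.

For $V\in\mathcal M_R$ there is therefore a unique $\kappa=\kappa(V)\in(0,1)$ with $J(V^{[\kappa]})=R$, and it is analytic in $V$. At this value of $\kappa$, put
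$$\tilde V=V^{[\kappa]},\qquad z(V)=(PV,\tilde V),\qquad\varphi_V=b/\kappa.$$
Define an analytic one-form on $\mathcal M_R$ by
$$\omega=dI+\langle\varphi_V,dq_V\rangle=\langle P\,dV,\ \ln r_V+\varphi_V\rangle. \tag{8}$$
Differentiating $J(\tilde V)=R$ gives
$$\langle d\tilde V,\ln r_V\rangle=-\langle\varphi_V,dq_V\rangle. \tag{9}$$
The form $\omega$ vanishes nowhere. Indeed, the dilation field $\mathsf D(V)(y|x)=V(y|x)-q_V(y)$ preserves $q_V$, and
$$\omega(\mathsf D)=dI(\mathsf D)=\langle P\times q_V,(r_V-1)\ln r_V\rangle>0.$$

**Theorem 1.** *Assume non-binary alphabets, either ensemble, and any $R>0$. Let $U\subseteq\mathcal M_R$ be open and connected. Let $\beta:U\times U\to\mathbb R$ be continuously differentiable, and suppose that its differential in the first argument equals $\omega$ at every diagonal point. Then any $V,W\in U$ are joined by a finite chain $V=V_0,V_1,\dots,V_k=W$ in $U$ with*
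$$\beta(V_{i-1},V_i)<\beta(V_i,V_i),\qquad i=1,\dots,k.$$

The proof is in the appendix. The next lemma shows that the same form, possibly taken at a higher rate, governs every interior point of Forney's curve.

**Lemma 2.** *Consider the fixed composition ensemble with any alphabets. Let $W_0\in\mathcal W$ and $0<T<\tau_{W_0}$. There are $R'\ge R$, a channel $V_0\in\mathcal M_{R'}$, and an analytic map $\Phi:\mathcal M_{R'}\to\mathcal W$ with $\Phi(V_0)=W_0$, such that the following hold. Here $z(\cdot)$ and $\omega$ are formed at rate $R'$, while $A$ and $B$ keep the rate $R$.*

*(i) $A_{W_0}(z(V_0))=E_1(R,T,W_0)=B_{W_0}(z(V_0))-T$.*

*(ii) For every $V$, with $W=\Phi(V)$ held fixed, the differential of $B_W\circ z$ at $V$ is $\omega$, and that of $A_W\circ z$ is a negative multiple of $\omega$.*

*(iii) For every $V$, $W=\Phi(V)$ and $T'\ge0$, if $A_W(z(V))\ge E_1(R,T',W)$, then $B_W(z(V))\le E_1(R,T',W)+T'$.*

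*Proof.* For $0\le s\le\rho\le1$, let
$$L=(1-\rho)D(Q\|PW)+(\rho-s)\big[D(Q\|PW)+J(\tilde Q)-R\big]+s\big[B_W(z)-T\big]. \tag{10}$$
This function is convex in $z$ and affine in $(s,\rho)$. Its maximum over $(s,\rho)$ is $\max\{A_W,B_W-T\}$. For $W=W_0$ it therefore has a saddle point $(z_0;s,\rho)$ with value $E_1(R,T,W_0)>0$.

If $s=0$, then $L\le0$ at $(PW_0,P\times q_{W_0})$. If $s=1$, then $L<0$ at $(P\times q_{W_0},PW_0)$. Hence $0<s<1$. Every term of (10) with positive weight attains the saddle value at $z_0$, which gives the equalities of (i) at $z_0$.

Write $q$ for the common output marginal. Up to an affine function of $z$,
$$L=-H(Q)-\rho\,[H(\tilde Q)-H(q)].$$
The last term is convex, and negative entropy has slope $-\infty$ on leaving a zero entry. Moving toward a positive pair thus shows first that $Q$ is positive at $z_0$, and then that $\tilde Q$ is. A positive pair minimizes $L$ if and only if it is stationary, that is, if for some functions $\alpha,\alpha',\nu$,
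$$\ln Q-(1-s)\ln W=\alpha(x)+\nu(y),\qquad\rho\ln(\tilde Q/q)-s\ln W=\alpha'(x)-\nu(y). \tag{11}$$

Write $z_0=(PV_0,\tilde Q)$. By (11), $\tilde Q=V_0^{[\kappa]}$ with $\kappa=s/(\rho(1-s))$. By (3),
$$0<T\le\frac{1}{1-s}\big\langle V_0^{[1]}-V_0^{[\kappa]},\ln r_{V_0}\big\rangle.$$
So (7) gives $\kappa<1$ and $\sigma^2>0$. In particular $\rho>s$. Set $R'=J(\tilde Q)$, so that $I(V_0)>R'$. The second term of (10) has positive weight, hence $R'\ge R$. If $\rho<1$, the first term has positive weight too, and then $R'=R$. Thus $z_0=z(V_0)$, and either $R'=R$ or $\rho=1$.

Keep $\rho$ and $R'$ fixed, and define $\Phi(V)$ by normalizing the rows of $V(y|x)[\tilde V(x,y)/q_V(y)]^\rho$. Adding the two equations in (11) shows that $\Phi(V_0)=W_0$. With $\kappa=\kappa(V)$ we have, up to a function of $x$,
$$\ln\Phi(V)=(1+\rho\kappa)\ln r_V+\ln q_V+\rho\kappa\varphi_V. \tag{12}$$
For $W=\Phi(V)$ held fixed, (8), (9) and (12) give
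$$d(A_W\circ z)=\langle P\,dV,\ln V-\ln W\rangle=-\rho\kappa\,\omega,$$
$$d(B_W\circ z)=dI+\big\langle d\tilde V,\ (\kappa-1-\rho\kappa)\ln r_V+(1-\rho)\kappa\varphi_V\big\rangle=\omega.$$
This proves (ii).

By (12), the pair $z(V)$ satisfies (11) for $W=\Phi(V)$ and $s=\rho\kappa/(1+\rho\kappa)\in(0,\rho)$. So it minimizes the corresponding $L$. We have $(1-s)A_W+s(B_W-T)\ge L$ everywhere, with equality at $z(V)$ because $R'=R$ or $\rho=1$. Hence $z(V)$ minimizes $(1-s)A_W+sB_W$. Comparison with a minimizer in (4) at threshold $T'$ yields
$$(1-s)A_W(z(V))+sB_W(z(V))\le E_1(R,T',W)+sT',$$
which implies (iii). ∎

## 5 Limits on Performance

Let $E_{\rm sp}(R,W)=\min\{D(PV\|PW):I(V)\le R\}$ be the sphere-packing exponent for the input distribution $P$. The minimum is over all channels $V$.

**Theorem 2.** *Assume non-binary alphabets, either ensemble, and $R>0$. In (a) and (b), let $\Theta\subseteq\mathcal M_R$ be open and connected.*

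*(a) If a decoder has $\hat E_1>0$ at one channel of $\Theta$ and $\hat E_1=0$ at another, then some $W\in\Theta$ has both $\hat E_1(W)=0$ and $\hat E_2(W)<\tau_W$.*

*(b) If a threshold function makes $E_1(R,T_W,W)$ positive at one channel of $\Theta$ and zero at another, then $\xi^*(\Theta,T)=0$.*

*(c) If a decoder attains a positive fraction on all of $\mathcal W$ for some threshold function, then*
$$T_W\le\hat E_2(W)\le E_{\rm sp}(R,W)\quad\text{whenever }E_1(R,T_W,W)>0.$$

**Theorem 3.** *Assume non-binary alphabets, the fixed composition ensemble, and $R>0$.*

*(a) Let $\Theta\subseteq\mathcal W$ be open. If a threshold function satisfies $0<T_{W_0}<\tau_{W_0}$ at even one $W_0\in\Theta$, then $\xi^*(\Theta,T)<1$.*

*(b) For every decoder, the channels at which it is Forney-optimal form a nowhere dense subset of $\mathcal W$.*

*Proof of Theorem 2.* For $V,W\in\mathcal M_R$, put
$$\beta(V,W)=B_W(z(V))=I(V)+D(q_V\|q_W)-\langle\tilde V,\ln r_W\rangle.$$
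By (9), this function satisfies the hypothesis of Theorem 1.

We claim that $\beta(W,W)=\tau_W$. The condition $A_W(z)=0$ means that $Q=PW$ and $J(\tilde Q)\le R$. For admissible $\tilde Q$ with output marginal $q_W$, and $\kappa=\kappa(W)$, (6) gives
$$\kappa D(\tilde Q\|PW)=D(\tilde Q\|\tilde W)-(1-\kappa)J(\tilde Q)+\text{const}.$$
Subject to $J(\tilde Q)\le R$, this is smallest at $\tilde Q=\tilde W$, which proves the claim.

Since $A_V(z(V))=0$, Lemma 1(a) shows that for every link $(V,W)$ of a chain as in Theorem 1,
$$\hat E_1(V)>0\quad\Longrightarrow\quad\hat E_2(W)\le\beta(V,W)<\tau_W. \tag{13}$$

For (a), take a chain from the first channel to the second. Some link $(V,W)$ has $\hat E_1(V)>0$ and $\hat E_1(W)=0$, and (13) applies.

For (b), we find in the same way a link with $E_1(R,T_V,V)>0$ and $T_W\ge\tau_W$. A decoder attaining a positive fraction would have $\hat E_1(V)>0$ and $\hat E_2(W)\ge\tau_W$, contrary to (13).

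For (c), let $E_1(R,T_W,W)>0$, so that $W\in\mathcal M_R$. Let $V^*$ attain $E_{\rm sp}(R,W)>0$, and put $V_t=(1-t)V^*+tW$ for $0<t\le1$. By convexity $D(PV_t\|PW)<E_{\rm sp}(R,W)$, so $I(V_t)>R$. Thus $V_t$ lies in the component of $\mathcal M_R$ that contains $W$, and $I(V_t)\to R$ as $t\to0$. Part (b) and (5) give $\hat E_1(V_t)>0$.

With $\lambda=R/I(V_t)$, consider the pair
$$z_t=\big(PV_t,\ \lambda PV_t+(1-\lambda)P\times q_{V_t}\big).$$
Convexity of $J$ gives $A_{V_t}(z_t)=0$. Hence $\hat E_2(W)\le B_W(z_t)$, which tends to $E_{\rm sp}(R,W)$ as $t\to0$. The inequality $T_W\le\hat E_2(W)$ follows from (5). ∎

*Proof of Theorem 3.* (a) Suppose that the fraction $1$ is attained. Put $e_1(W)=E_1(R,T_W,W)$ and $e_2(W)=e_1(W)+T_W$. Apply Lemma 2 at $W_0$, and choose a connected open neighborhood $U$ of $V_0$ with $\Phi(U)\subseteq\Theta$. Define
$$\beta(V,V')=B_{\Phi(V')}(z(V)),\qquad G=\{V\in U:A_W(z(V))<e_1(W)\text{ for some }W\in\Theta\}.$$
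By Lemma 2(ii), Theorem 1 applies to $\beta$ at rate $R'$.

If $V\in G$ and $V'\in U\setminus G$, then
$$\beta(V,V')\ge e_2(\Phi(V'))\ge\beta(V',V'),$$
by Lemma 1(a) and Lemma 2(iii) respectively. No chain can therefore leave $G$, so $G$ is empty or equals $U$.

Now use Lemma 2(i) and (ii). A small step from $V_0$ along $\mathsf D$ makes $A_{W_0}<e_1(W_0)$, and so gives a point of $G$. A small step along $-\mathsf D$ makes $B_{W_0}<e_2(W_0)$, and so, by Lemma 1(a), gives a point outside $G$. This is a contradiction.

(b) Suppose that these channels are dense in a nonempty open set $\Theta$. Assign to each of them a threshold at which the decoder is Forney-optimal. These thresholds are locally bounded, since $\tau_W\le B_W(PW,P\times q_W)$. To every other $W\in\Theta$, assign a subsequential limit of the thresholds along a sequence of such channels tending to $W$. By continuity of $E_1$, $\hat E_1$ and $\hat E_2$, the decoder attains the fraction $1$ on $\Theta$. This contradicts (a). ∎

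Several comments are in order.

*Strict domination.* At the channel found in Theorem 2(a), Forney's rule with a threshold slightly below $\tau_W$ is strictly better in both exponents. Moreover, the chain is chosen without reference to the decoder. The failure thus occurs on a fixed finite set of channels, by a margin that does not depend on the decoder. It needs neither extreme channels nor channels too noisy for the rate, since $\Theta$ may be an arbitrarily small ball in $\mathcal M_R$.

*The family of all channels.* For fixed composition codes above the critical rate of $W$, the MMI decoder attains $E_{\rm sp}(R,W)$ without ever erasing [2]. Under the hypotheses of Theorem 2(c), erasures therefore give no gain in the undetected error exponent on such a channel, if its Forney exponent is positive.

The choice $T_W=\alpha[\tau_W]^+$ with $0<\alpha<1$, which follows a suggestion in [3], gives $\xi^*(\mathcal W,T)=0$ in the non-binary case whenever $\mathcal M_R$ is nonempty. To see this, take a positive $V$ with $I(V)=R$ and let $W=V+t\mathsf D(V)$ for small $t>0$. Then $\tau_W\ge I(W)-R$, which is of order $t$, whereas $E_{\rm sp}(R,W)\le D(PV\|PW)=O(t^2)$.

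*The scope of Theorem 3.* The gap $1-\xi^*$ has no uniform positive lower bound. By continuity, Forney's decoder for $W_0$ attains a fraction near $1$ on a small neighborhood of $W_0$, with a constant threshold. There is also no conflict with the positive results for symmetric channels in [5], because such families have empty interior in $\mathcal W$.

## 6 Example – Binary Channels

Let $\mathcal X=\mathcal Y=\{0,1\}$ and $S(x,y)=(-1)^{x+y}$. For a positive matrix $K$, put $\Lambda(K)=\langle S,\ln K\rangle$. For a channel this is the log-odds ratio
$$\Lambda(W)=\ln\frac{W(0|0)W(1|1)}{W(1|0)W(0|1)}.$$
Let $\mathcal W_+$ be the open set of channels in $\mathcal W$ with $\Lambda(W)>0$.

For fixed composition codes, the log-likelihood ratio of two codewords is $\Lambda(W)/2$ times the difference of their Hamming distances from the output. Forney's simplified rule, which compares the two largest likelihoods [1], [10], thus suggests part (a) below. Part (b) shows that there is no other choice.

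**Theorem 4.** *Consider binary alphabets, the fixed composition ensemble, and $R>0$.*

*(a) For every $c\ge0$, the threshold function $T_W=c\Lambda(W)$ has $\xi^*(\mathcal W_+,T)=1$.*

*(b) Let $\Theta\subseteq\mathcal W_+$ be a family in which any two channels are joined by a piecewise smooth curve. If $0<T_W<\tau_W$ on $\Theta$ and $\xi^*(\Theta,T)=1$, then $T_W=c\Lambda(W)$ on $\Theta$ for a constant $c$.*

*Proof.* Put $e_1(W)=E_1(R,T_W,W)$ and $e_2(W)=e_1(W)+T_W$.

(a) Call $z$ *rejectable* if $A_W(z)\ge e_1(W)$ for all $W\in\mathcal W_+$, and *acceptable* if $B_W(z)\ge e_2(W)$ for all $W\in\mathcal W_+$. By Lemma 1(b), it suffices to show that each pair is one or the other.

Every pair has the form $z_t=(Q,Q_t)$ with $Q_t=Q-tS$. By (3),
$$B_W(z_t)-T_W-A_W(z_t)=(t-c)\Lambda(W)-[R-J(Q_t)]^+.$$
By (4), $z_t$ is therefore rejectable if $t\le c$. It is acceptable if $t>c$ and $J(Q_t)\ge R$.

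There remains the case $t>c$ and $J(Q_t)<R$. If $J(Q_c)\le R$, then $A_W(z_t)=A_W(z_c)$, and $z_t$ is rejectable. Otherwise there is $t'\in(c,t)$ with $J(Q_{t'})=R$. The distribution $Q_{t'}$ is positive, and $z_{t'}$ is acceptable.

Fix $W\in\mathcal W_+$. Along the segment, $J$ and $D(\cdot\|PW)$ are convex, and their derivatives at $t'$ are $-\Lambda(Q_{t'})$ and $\Lambda(W)-\Lambda(Q_{t'})$.

- If $\Lambda(Q_{t'})\le\Lambda(W)$, then $B_W(z_t)\ge B_W(z_{t'})\ge e_2(W)$.
- Otherwise $J(Q)-R\ge t'\Lambda(Q_{t'})\ge T_W$. Also $D(Q_t\|PW)=A_W(Q_t,Q_t)\ge e_1(W)$, because $(Q_t,Q_t)$ is rejectable. Adding these gives $B_W(z_t)\ge e_2(W)$.

Thus $z_t$ is acceptable.

(b) For $W\in\Theta$, let $z_W=(Q_W,\tilde Q_W)$ be the pair in Lemma 2(i). By Lemma 2(ii), it is a limit of pairs with $A_W<e_1(W)$, and also of pairs with $B_W<e_2(W)$. Lemma 1(a) and continuity give, for every $W'\in\Theta$,
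$$e_1(W')\le A_{W'}(z_W)=e_1(W)-\langle Q_W,\ln(W'/W)\rangle,$$
$$e_2(W')\le B_{W'}(z_W)=e_2(W)-\langle\tilde Q_W,\ln(W'/W)\rangle.$$
Both functions are therefore Lipschitz in $\ln W$. The bounds are equalities at $W'=W$, so almost everywhere along a smooth curve in $\Theta$,
$$dT=\langle Q_W-\tilde Q_W,d\ln W\rangle=t_W\,d\Lambda,$$
where $Q_W-\tilde Q_W=t_WS$. Since $J(\tilde Q_W)\ge R$, (3) gives $T_W=t_W\Lambda(W)$. Hence $T/\Lambda$ is absolutely continuous along the curve and has derivative zero almost everywhere. ∎

If $\mathcal M_R$ is nonempty, it meets $\mathcal W_+$, since the output letters can be exchanged. For small $c>0$ we then have $0<c\Lambda(W)<\tau_W$ on a nonempty open set, so the conclusion of Theorem 3 fails for binary alphabets. Contracting such a channel along $-\mathsf D$ until $I\downarrow R$ sends $\tau_W$ to zero, while $\Lambda(W)$ stays bounded away from zero. So the conclusion of Theorem 2(b) fails as well.

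For binary symmetric channels and uniform $P$, Theorem 4 also holds in the i.i.d. ensemble used in [3]. Average a pair $z$ with its image under complementation of both letters. This makes all marginals uniform and, by convexity, increases neither $A_W$ nor $B_W$. Thus (4) and the condition in Lemma 1 are the same for the two ensembles. On an interval of crossover probabilities $\theta<1/2$ with $0<T_\theta<\tau_\theta$, the full exponents are therefore universally attainable exactly when $T_\theta$ is proportional to $\ln[(1-\theta)/\theta]$.

## 7 Conclusion

For random fixed composition codes, a channel-dependent threshold removes the cost of universality on binary channels with positive log-odds ratio. For larger alphabets it cannot do so on any open family, apart from the two ends of Forney's curve. In both ensembles, and again for non-binary alphabets, even a positive fraction is impossible on an open connected family in $\mathcal M_R$ that contains channels with positive and with zero Forney exponent.

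We have not proved Theorem 3 for the i.i.d. ensemble, and our results do not bound the performance of specially designed codes. It would also be interesting to determine the largest dimension of a smooth family on which one decoder can be Forney-optimal.

## Appendix – Proof of Theorem 1

We use the orbit theorem of Nagano [12] and Sussmann [13] in the following form. Take a set of real-analytic vector fields on a real-analytic manifold. The *orbit* of a point consists of the points reached from it by following finitely many of these fields, forward or backward in time. Every orbit is a connected immersed analytic submanifold. Its tangent space at each of its points is spanned by the fields and their iterated Lie brackets.

Call an analytic field on $\mathcal M_R$ *horizontal* if $\omega$ vanishes on it. For any analytic field $\mathsf Z$, the field
$$\mathsf Z^h=\mathsf Z-\frac{\omega(\mathsf Z)}{\omega(\mathsf D)}\,\mathsf D$$
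is horizontal, so the horizontal fields span $\ker\omega$ everywhere. Each of their orbits is therefore either open, or a hypersurface with tangent space $\ker\omega$. We call an orbit of the second kind a *leaf*.

In Steps 1–4 we suppose that a leaf $\mathcal O$ exists, follow it toward a channel with one zero entry, and obtain a contradiction there. Step 5 deduces the theorem.

**Step 1: local structure of a leaf.** The map $V\mapsto(q_V,I(V))$ is a submersion on $\mathcal M_R$, because $\mathsf D$ preserves $q_V$ and increases $I$. Call its level sets *fibers*. The fields $\mathsf Z^h$, with $\mathsf Z$ constant and preserving $q_V$, span the tangent spaces of the fibers. Hence each connected component of a fiber lies in a single orbit.

Take local analytic coordinates $(q,I,w)$ near a point of $\mathcal O$. By (8), a small piece of the leaf is an analytic graph $I=g(q,w)$ with $dg=-\langle\varphi_V,dq\rangle$. So $g$ depends on $q$ only, and on this piece
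$$I(V)=g(q_V),\qquad\varphi_V=-\nabla g(q_V)\ \text{ up to an added constant}. \tag{A.1}$$

Let $\Pi_q$ be the polytope of all channels, zeros allowed, with a given positive output distribution $q$. Its dimension is $(|\mathcal X|-1)(|\mathcal Y|-1)\ge2$, so its relative boundary $\partial\Pi_q$ is connected. This boundary consists of the channels with a zero entry. Let $I_\partial(q)$ be the minimum of $I$ on it.

The function $I$ is strictly convex on $\Pi_q$. It vanishes at the *center*, the channel whose rows all equal $q$, and increases strictly along rays from the center. Radial projection therefore maps the fiber at level $\ell$ homeomorphically onto
$$\{V\in\partial\Pi_q:I(V)>\ell\}. \tag{A.2}$$

**Step 2: the leaf contains a channel with $I(V)\ge I_\partial(q_V)$.** Take a point of $\mathcal O$. If it does not have this property, then by (A.2) its fiber is connected and meets every ray from the center. So $\mathcal O$ contains a channel $q(0)+\Delta$, where $\Delta$ is supported on a block of two rows and two columns.

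Fix $y_1\in\mathcal Y$ and let $\mathsf Z(V)(y|x)=1\{y=y_1\}-q_V(y)$. The trajectory of $\mathsf Z^h$ from this channel stays in $\mathcal O$ and has the form
$$V(t)=q(t)+\lambda(t)\Delta,\qquad q(t)=e^{-t}q(0)+(1-e^{-t})1_{y_1}.$$
We have $R<I(V(t))\le H(q(t))$, and $H(q(t))\to0$ as $t\to\infty$. So the trajectory exists only up to a finite time $t^*$. Along some sequence $t_j\uparrow t^*$ it converges to a channel $V^*\notin\mathcal M_R$, whose output distribution $q=q(t^*)$ is positive.

Suppose that $V^*$ is positive. Then $I(V^*)=R$. By (7), $\kappa(V)$ extends analytically to a neighborhood of $V^*$, and so do $\omega$ and $\mathsf Z^h$. On the hypersurface $\{I=R\}$ we have $\kappa=1$ and $\varphi=0$, so $\mathsf Z^h$ is tangent to it. By uniqueness of solutions, a trajectory cannot reach this hypersurface from outside in finite time. This is a contradiction.

Thus $V^*(y_0|x_0)=0$ at some cell, which must lie in the block. In the non-binary case, a whole row or a whole column lies outside the block, and $r_{V^*}=1$ there. In particular, $PV^*$ has positive mass outside row $x_0$ and column $y_0$. Hence $p_0+q_0<1$, where $p_0=P(x_0)$ and $q_0=q(y_0)$.

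Define a channel $V^\circ\in\Pi_q$ by
$$r_{V^\circ}(x,y)=\begin{cases}0,&x=x_0,\ y=y_0,\\[2pt] 1/(1-q_0),&x=x_0,\ y\ne y_0,\\[2pt] 1/(1-p_0),&x\ne x_0,\ y=y_0,\\[2pt] \dfrac{1-p_0-q_0}{(1-p_0)(1-q_0)},&\text{otherwise.}\end{cases}$$
On its support, $r_{V^\circ}$ is a function of $x$ times a function of $y$. This is the Lagrange condition for minimizing $I$ over the channels of $\Pi_q$ that vanish at $(x_0,y_0)$, so $V^\circ$ is the unique minimizer.

No row or column of $r_{V^\circ}$ is identically one. Hence $V^\circ\ne V^*$, and $I(V^\circ)<I(V^*)$. The channel $V^\circ$ depends continuously on $q$, so $I_\partial(q(t_j))<I(V(t_j))$ for large $j$.

**Step 3: a fiber component in the leaf accumulates at a channel with exactly one zero.** Let $\Gamma\subseteq\mathcal O$ be the fiber component through the channel given by Step 2. Denote its output distribution by $q$ and its level by $\ell\ge I_\partial(q)$. Let $\mathcal U$ be the corresponding component of (A.2). It is open in $\partial\Pi_q$, so it meets the relative interior of some facet.

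The minimizer of $I$ on any facet lies in its relative interior, because of the infinite slope of entropy at zero. Suppose that $\mathcal U$ meets the relative interior of a facet whose minimum is at most $\ell$. Follow the segment from a point of this intersection to the minimizer, and stop at the first point with $I=\ell$. This point $V_0$ lies in the relative interior of the facet and in the closure of $\mathcal U$.

Such a facet must exist. Indeed, a facet that meets $\mathcal U$ and has minimum above $\ell$ is contained in $\mathcal U$, and then $\mathcal U$ meets the relative interior of every facet touching it. If this were always the case, connectedness would give $\mathcal U=\partial\Pi_q$, contrary to $\ell\ge I_\partial(q)$.

Since $I(V_0)=\ell$ and $I$ increases strictly along rays, $V_0$ is a limit of points of $\Gamma$.

If two entries of $V_0$ vanished, both would vanish on the whole facet. Their variations along $\Pi_q$ would then be positively proportional. Consider the variations of $PV$ that have alternating signs on a $2\times2$ block. If the two cells share a row or a column, such a variation gives them opposite signs. Otherwise a third row or column lets us choose a block containing only one of them. So $V_0$ has exactly one zero, at a cell that we again call $(x_0,y_0)$.

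**Step 4: the contradiction at the boundary.** Take the function $g$ of (A.1) at a point of $\Gamma$, defined on a small ball around $q$. The equation $I(V)=g(q_V)$ defines an analytic hypersurface in the part of $\mathcal M_R$ above this ball, since $dI(\mathsf D)>0$. Let $\mathcal N$ be its component containing $\Gamma$. By the identity theorem, both relations in (A.1) hold throughout $\mathcal N$.

Fix $y_1\ne y_0$. For $V$ near $V_0$ and $\kappa,u\in[0,1]$, apply (6) with output distribution $q_V$ to the matrix $K$ that equals $u$ at $(x_0,y_0)$ and $r_V^\kappa$ elsewhere. The scaling exists at $V=V_0$ and $u=0$, because $PV_0$ has the required support. Hence $a$ and $b$ are smooth in $(V,\kappa,u)$, up to and including $u=0$.

Put $\psi=b(y_0)-b(y_1)$ and $C=P(x_0)q_V(y_0)e^{a(x_0)+b(y_0)}>0$. The value of $J$ at the scaled matrix has the form $F+Cu\ln u$, with $F$ smooth in $(V,\kappa,u)$. For $V\in\mathcal N$ near $V_0$, the choice $\kappa=\kappa(V)$, $u=r_V(x_0,y_0)^\kappa$ produces $\tilde V$. With this choice,
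$$F+Cu\ln u=R,\qquad\psi=\kappa\,\gamma(q_V), \tag{A.3}$$
where $\gamma$ is the analytic function supplied by (A.1). We establish three facts and then combine them.

*(i) As $V\to V_0$ in $\mathcal N$, we have $u\to0$ and $\kappa\to\kappa_0$ for some $\kappa_0\in(0,1)$.*

Let $(\kappa_0,u_0)$ be a limit point. Suppose that $\kappa_0=0$. Then $\psi=0$ in the limit, and the limiting $K$ has all entries equal to one except for $u_0$. The column equations
$$e^{b(y)}\sum_xP(x)e^{a(x)}K(x,y)=1$$
for $y_0$ and $y_1$ force $u_0=1$. The scaled matrix is then $P\times q$, so $J=0$, whereas continuity gives $J=R$.

Thus $\kappa_0>0$, which implies $u_0=0$ and $F(V_0,\kappa_0,0)=R$. Also $F(V_0,1,0)=I(V_0)>R$. So $F(V_0,\kappa,0)=J(V_0^{[\kappa]})$ is not constant, and by (7) its derivative is positive for all $\kappa>0$. Hence $\kappa_0$ is unique and less than one.

*(ii) For small $\varepsilon>0$ there is $V(\varepsilon)\in\mathcal N$ whose $(x_0,y_0)$ entry is $\varepsilon$ and which satisfies $V(\varepsilon)-V_0=O(\varepsilon\ln(1/\varepsilon))$.*

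Let $h(V)=I(V)-g(q_V)$, and let $\varphi_0=b/\kappa$ at $(V_0,\kappa_0,0)$. Consider directions that leave the entry $(x_0,y_0)$ unchanged. The derivatives of $h$ in these directions are continuous up to the boundary. By (A.1) and (i), at $V_0$ they are given by $\langle P\,dV,\ln r_{V_0}+\varphi_0\rangle$.

If they all vanished, $\ln r_{V_0}+\varphi_0$ would depend only on $x$ on the support of $V_0$. Then $V_0^{[\kappa_0]}(x,y)=\pi(x)q(y)$ on that support, for a positive function $\pi$. Column $y_1$ would give $\sum_x\pi(x)=1$, and column $y_0$ would give $\sum_{x\ne x_0}\pi(x)=1$. This is impossible.

We can therefore choose affine coordinates $(\varepsilon,t,w)$ centered at $V_0$, with $\varepsilon=V(y_0|x_0)$, such that $\partial_th$ is bounded away from zero in a small box with $\varepsilon\ge0$. There $\{h=0\}$ is the graph of a continuous function $t(\varepsilon,w)$. The part of this graph with $\varepsilon>0$ is connected and meets $\Gamma$, so it lies in $\mathcal N$. Since $h(\varepsilon,0,0)=O(\varepsilon\ln(1/\varepsilon))$, the point $V(\varepsilon)=(\varepsilon,t(\varepsilon,0),0)$ is as required.

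*(iii) At $(V_0,\kappa_0,0)$ we have $\partial_u\psi<0$.*

In the i.i.d. ensemble this follows from $b(y)=-\ln\sum_xP(x)K(x,y)$.

In the fixed composition ensemble, let $Q=V_0^{[\kappa_0]}$. Define a function $p$ on the vertices of its bipartite support graph by $p(x)=-\partial_ua(x)$ and $p(y)=\partial_ub(y)$. Differentiating the marginal equations gives
$$\sum_yQ(x,y)[p(y)-p(x)]=-C\,1\{x=x_0\},\qquad\sum_xQ(x,y)[p(y)-p(x)]=-C\,1\{y=y_0\}.$$
So $p(x_0)$ exceeds the weighted average of its neighbors, and $p$ equals that average at every vertex other than $x_0$ and $y_0$. The minimum of $p$ is thus not attained at $x_0$. It is then not attained at any $y\ne y_0$, since each is adjacent to $x_0$. Nor is it attained at any $x\ne x_0$, since each is adjacent to $y_1$. Hence $y_0$ is the only minimizer, and $\partial_u\psi=p(y_0)-p(y_1)<0$.

Now evaluate (A.3) along $V(\varepsilon)$ and write $\delta=\kappa-\kappa_0$. By (i), $u=\varepsilon^{\kappa_0+o(1)}$ with $\kappa_0<1$. So (ii) gives $V(\varepsilon)-V_0=o(u)$. With all coefficients taken at $(V_0,\kappa_0,0)$, the first equation becomes
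$$(\partial_\kappa F+o(1))\,\delta+O(u)=(C+o(1))\,u\ln(1/u).$$
Since $\partial_\kappa F$ and $C$ are positive, $\delta$ is of exact order $u\ln(1/u)$. In particular $\delta/u\to\infty$ and $\delta^2=o(u)$. The second equation then becomes
$$\big(\partial_\kappa\psi-\gamma(q)\big)\,\delta+(\partial_u\psi)\,u=o(u).$$
If the coefficient of $\delta$ is nonzero, this contradicts $\delta/u\to\infty$. If it is zero, this contradicts (iii). Hence no leaf exists.

**Step 5: construction of the chains.** Since there are no leaves, the horizontal fields and their brackets span the tangent space at every point of $\mathcal M_R$. Apply the orbit theorem to their restrictions to $U$. All orbits are open, so the connected set $U$ is a single orbit.

Let $G$ be the set of channels reached from $V$ by chains as in the theorem, including $V$ itself. Let $V(t)$, $0\le t\le1$, be a continuously differentiable curve in $U$ with $\omega(\dot V)>0$. By uniform continuity there is $\eta>0$ such that $\partial_t\beta(V(t),V(t'))>0$ whenever $|t-t'|\le\eta$. Therefore
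$$\beta(V(t),V(t'))<\beta(V(t'),V(t'))\qquad\text{for }t<t'\le t+\eta. \tag{A.4}$$
Such a curve stays in $G$ if it starts there.

This applies to the forward trajectories in $U$ of $\mathsf Z+\varepsilon\mathsf D$, for any horizontal $\mathsf Z$ and $\varepsilon>0$. Let $\varepsilon\to0$ and use continuous dependence on the field and on the initial point. It follows that the closure of $G$ in $U$ is invariant under the forward flow of every horizontal field. As $-\mathsf Z$ is horizontal too, this closure contains a whole orbit, and so equals $U$.

Finally, let $W\in U$. Follow $\mathsf D$ backward from $W$ for a short time, reaching $V'$. By (A.4), $\beta(V',W)<\beta(W,W)$. This strict inequality persists when $V'$ is replaced by a sufficiently close point of the dense set $G$. Hence $W\in G$, and Theorem 1 is proved. ∎
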